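# Entropy Production and the Limits of Dynamic Weighting in Monte Carlo Computation

Claude

*Autonomous unpublished manuscript*

Dynamic weighting lets a Markov chain cross probability barriers and corrects the resulting bias with importance weights. Liu, Liang, and Wong found that the estimates appear to converge only logarithmically, but argued that heavy weights are easier to cure than long waiting times. We determine what this trade can achieve. Suppose that the proposal chain has mixing time at most $\tau$ and entropy production at most $D$ per step, and that the target is at most $C$ times its stationary law. Barriers may be arbitrarily high. For integrands with values in $[0,1]$, $C\ge2$, $\tau\ge4$, and $n\ge C^2\tau$, the minimax error of algorithms that explore the chain through $n$ simulated steps is, up to absolute constants,
$$\min\Big\{1,\ \sqrt{C\tau/n}+\frac{C\tau D}{\log(n/\tau)}\Big\}.$$
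This rate is attained by dynamic weighting with restarts from a stored state. Schemes that keep a single walker, and observe only Metropolis ratios and values of the integrand, have two regimes. If $C\tau D$ is below an absolute constant, one run with truncated weights is uniformly consistent. If $C$, $\tau$, and $\tau D$ exceed absolute constants, the worst-case error of every such scheme is at least $1/3$ for every $n$.

KEY WORDS: Entropy production; Importance sampling; Metropolis algorithm; Minimax rate; Nonreversible Markov chain; Waiting time.

## 1. INTRODUCTION

Many calculations in statistics and physics reduce to estimating an expectation $\mu=E_\pi\rho(X)$ under a distribution $\pi$ known up to a constant. The method of Metropolis, Rosenbluth, Rosenbluth, Teller, and Teller (1953) and Hastings (1970) takes a proposal chain and rejects enough of its moves to make $\pi$ invariant. The rejections can destroy a good proposal. A chain that travels quickly between the modes of $\pi$ may, after correction, need a time exponential in the height of the barrier between them.

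Wong and Liang (1997) proposed to accept such moves and record the discrepancy in a weight. Liu, Liang, and Wong (2001), henceforth LLW, analyzed this *dynamic weighting* on a fixed finite state space. They found that for nonreversible proposals the weights typically have infinite mean, and that the weighted average converges at what seems to be a logarithmic rate. In their terms, a "waiting time infinity" becomes an "importance weight infinity." They regarded the exchange as favorable, because weights can be truncated after the simulation, whereas nothing can be done about a mode that was never visited. Liang (2002) later controlled the weights by using a population of walkers.

This work leaves three questions. Can weighting make the cost of an accurate estimate independent of the barriers? Is the logarithmic rate a defect of the particular rules? Does it suffice to repair the weights after the run?

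We answer these questions in the minimax sense. The deciding quantity appears in Lemma 1 of LLW as the downward drift of the log-weight. It is the entropy production rate of the proposal chain. Let $D$ bound this rate, let $\tau$ bound the mixing time, and let $\pi\le Cg$, where $g$ is the unknown stationary law of the proposal. If $g$ were known, ordinary importance sampling would need about $C\tau$ steps per effective sample. Thus
$$\Delta=C\tau D$$
is the dissipation per effective sample. For integrands with values in $[0,1]$, we prove the following.

1. Dynamic weighting with restarts has error at most a constant times $\sqrt{C\tau/n}+\Delta/\log(n/C\tau)$, whatever the barriers (Theorem 1).
2. For $C\ge2$, $\tau\ge4$, and $n\ge C^2\tau$, no algorithm that explores the chain by simulation has a better worst-case rate. This holds even if it uses many walkers and can read the target and the transition probabilities at all states it has visited (Theorem 2).
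3. Consider schemes with one walker that observe only Metropolis ratios and values of $\rho$. If $\Delta$ is small, truncated weights give uniformly consistent estimates (Theorem 3). If $C$, $\tau$, and $\tau D$ are large enough, no acceptance rule, weight update, or later correction does so (Theorem 4).

Several ingredients are known. The time-reversal identity in Lemma 1 is the fluctuation relation of Crooks (1999) and Lebowitz and Spohn (1999). Jarzynski (2006) argued that exponential averages need a sample size exponential in the dissipated work, and Chatterjee and Diaconis (2018) proved a general theorem of this kind for importance sampling. Those results concern particular estimators. Our restart move belongs to the family of window and multiproposal moves of Neal (1994), Tjelmeland (2004), and Calderhead (2014). Park and Atchadé (2020) use the same products of ratios to cross regions of low density. We claim the analysis of the move and not its invention. The analysis is related to the Poincaré inequalities of Andrieu, Lee, Power, and Wang (2022) and Caprio, Power, and Wang (2025).

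On the side of lower bounds, Bressan, Peserico, and Pretto (2018) work in essentially our query model. They show that a single stationary probability is easier to estimate for reversible chains than for general ones. Hu and Wager (2023) obtain minimax rates for policy evaluation from a partially observed trajectory with bounded likelihood ratios, and we borrow their use of lagged weights. Azarmehr, Behnezhad, Ghafari, and Sudan (2026) show that rewinding a partially observed chain can reveal more about its initial state than passive observation. We know of no earlier minimax rate in terms of entropy production, and of no earlier impossibility theorem for all single-walker weighting schemes.

Section 2 defines the algorithms and the class of problems, and Section 3 gives two lemmas on the weight process. Section 4 analyzes restarts, Section 5 proves the general lower bound, and Section 6 treats a single walker. Section 7 discusses the scope of the results.

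## 2. WEIGHTING SCHEMES AND THEIR COST

### 2.1 Definitions

The state space $\mathcal X$ is a standard Borel space. A *proposal* from $x$ is a random pair $(Y,R)$, consisting of a state and a positive number, whose law depends only on $x$. We write $T(x,\cdot)$ for the law of $Y$. In the *basic case*, $\mathcal X$ is discrete, $T(x,y)>0$ exactly when $T(y,x)>0$, and $R$ is the Metropolis ratio
$$R=\frac{\pi(Y)T(Y,x)}{\pi(x)T(x,Y)}.$$
A *free run* $X_0,X_1,\ldots$ accepts every proposal. Its dynamic weights are $W_t=R_1\cdots R_t$. We consider two families of algorithms, each limited to $n$ proposals.

**Local Algorithms**

- Each proposal may be drawn from any state seen so far.
- The algorithm sees the ratios, the values of $\rho$, and whether two states coincide.
- In the basic case it is also given $T(x,y)$ and an unnormalized version of $\pi(x)$ for all states $x,y$ that it has seen. The names of the states carry no information.

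**Single-Walker Schemes**

- There is one current state, and each proposal is drawn from it.
- The scheme sees $R$ and $\rho(Y)$, and either moves to $Y$ or stays.
- Its decisions and its final estimate may be any randomized functions of these observations and of $\rho$ at the starting state.

The Metropolis algorithm is a single-walker scheme. So are the Q-type and R-type moves of LLW with a constant control parameter, together with any truncation stratified by $\rho$. Population methods that move their walkers by proposals are local algorithms.

### 2.2 Notations and Assumptions

We write $P_x,E_x$ for a free run started at $x$, and $P_g,E_g$ for a stationary one. Total variation distance is $\|\cdot\|$, and $d(t)=\sup_x\|T^t(x,\cdot)-g\|$. The class $\mathcal P(C,\tau,D)$, with $\tau$ a positive integer, consists of all problems with $0\le\rho\le1$ that satisfy the following four assumptions.

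a. If $X\sim\pi$ and $(Y,R)$ is a proposal from $X$, then $E\{RF(X,Y,R)\}=EF(Y,X,1/R)$ for all measurable $F\ge0$.

b. $T$ has a stationary law $g$, and $d(\tau)\le1/4$.

c. $\pi$ has a density $u$ with respect to $g$, and $0<u\le C$.

d. The *dissipation* $\sigma_t=\log u(X_t)-\log u(X_{t-1})-\log R_t$ satisfies $E_g\sigma_1\le D$.

Assumption (a) holds in the basic case. It also holds when each step chooses among several kernels with fixed probabilities and reports the ratio of the chosen kernel. This covers the mixtures of weighted and ordinary Metropolis moves that LLW recommend. All our lower bounds use only the basic case.

With $S_t=\sigma_1+\cdots+\sigma_t$, the weights of a free run are
$$W_t=\frac{u(X_t)}{u(X_0)}\,e^{-S_t}.\tag{1}$$
In the basic case, the dissipation of a step from $x$ to $y$ is $\log[g(x)T(x,y)/\{g(y)T(y,x)\}]$. Its stationary mean is the entropy production rate, which does not depend on $\pi$ and vanishes exactly when $T$ is reversible.

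No lower bound on $u$ is assumed. In the basic case, one can multiply $\pi$ by an arbitrarily small factor on a set of $\pi$-probability at most $1/2$ and renormalize. This at most doubles $C$ and leaves $\tau$ and $D$ unchanged. In this sense the class contains barriers of every height.

An algorithm has *error* $\epsilon$ if $P(|\hat\mu-\mu|\le\epsilon)\ge3/4$ for every problem in the class and every starting state. It may depend on $n,C,\tau$, and $D$. Let $\epsilon_{\rm loc}(n)$ and $\epsilon_{\rm one}(n)$ be the infima of the errors of local algorithms and of single-walker schemes.

Our lower bounds use a standard observation. If the laws of the data under two problems are at distance less than $1/2$, then the error is at least half the difference between the two values of $\mu$.

Throughout the article, $m=\lceil2000C\tau\rceil$.

## 3. BEHAVIOR OF A FREE RUN

The *reversal* of a path lists its states in the opposite order and changes the sign of the dissipation of each step.

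**Lemma 1.** For every nonnegative function $F$ of a path of $t$ steps,
$$E_g\{e^{-S_t}F(\text{path})\}=E_gF(\text{reversed path}).\tag{2}$$
Moreover, for $L\ge1$,
$$P_g\Big(\max_{s\le t}|S_s|>L\Big)\le3tD/L.\tag{3}$$

*Proof.* For one step, assumption (a) gives
$$E_g\{e^{-\sigma}F(X,Y,\sigma)\}=E_\pi\Big\{\frac{R\,F(X,Y,\sigma)}{u(Y)}\Big\}=E_\pi\Big\{\frac{F(Y,X,-\sigma)}{u(X)}\Big\}=E_gF(Y,X,-\sigma).$$
Thus multiplying the one-step law by $e^{-\sigma}$ produces the backward kernel of the stationary chain. Iteration gives (2).

In particular, $e^{-S_t}$ is a martingale, and $S_t$ is a submartingale by Jensen's inequality. Let $\psi(z)=e^{-z}-1+z$. Then $\psi(S_t)$ is a nonnegative submartingale with mean at most $tD$. Since $\psi(z)\ge|z|/3$ for $|z|\ge1$, Doob's inequality gives (3). ∎

By (b) and the usual submultiplicativity argument (Levin and Peres 2017, chap. 4),
$$d(t)\le2^{-\lfloor t/\tau\rfloor},\qquad\sum_{t\ge0}d(t)\le2\tau.$$

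**Lemma 2.** For every $x$, we have $E_x\sum_{t<m}u(X_t)\le2m$. If $\pi(A)\ge1/2$, then
$$P_x\Big\{\sum_{t<m/2}(u1_A)(X_t)<m/16\Big\}\le1/10.$$

*Proof.* The first claim follows from $E_xu(X_t)\le1+Cd(t)$. For the second, keep only the $j=\lceil m/4\rceil$ terms starting at time $5\tau$. At a cost of $d(5\tau)\le1/32$, we may suppose that they are stationary. Their sum then has mean $j\pi(A)\ge m/8$.

The covariance at lag $k$ is at most $\pi(A)Cd(k)$ in absolute value, so the variance of the sum is at most $4jC\tau\pi(A)$. By Chebyshev's inequality, the sum is below half its mean with probability at most $128C\tau/m\le.064$. Finally, $.064+1/32<1/10$. ∎

## 4. DYNAMIC WEIGHTING WITH RESTARTS

### 4.1 The Restart Move

Suppose that the current state is $x$.

- Draw $I$ uniformly from $\{0,\ldots,m-1\}$.
- Generate two independent free runs from $x$, with $I$ and $m-1-I$ steps.
- Among the resulting $m$ states, including $x$ with weight 1, choose the next state with probability proportional to its dynamic weight.

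Let $K$ denote the transition kernel of this move.

**Lemma 3.** $K$ is reversible with respect to $\pi$.

*Proof.* Lay the two runs on a line, with $x$ at position $I$. This gives states $Z_0,\ldots,Z_{m-1}$ with weights $w_0,\ldots,w_{m-1}$. Let $Q_i$ be the law of the states and the ratios $w_{j+1}/w_j$ when $I=i$ and $x\sim\pi$.

Given $(Z_i,Z_{i+1},w_{i+1}/w_i)$, the laws $Q_i$ and $Q_{i+1}$ agree. Applying (a) to this triple gives $dQ_{i+1}/dQ_i=w_{i+1}/w_i$. The joint law of the array, the starting position $i$, and the selected position $j$ therefore has density $w_iw_j/(mw_0\sum_kw_k)$ with respect to $Q_0$. This is symmetric in $i$ and $j$. ∎

To estimate $\mu$, first run freely for $5\tau$ steps. Then make $N=\lfloor n/m\rfloor-1$ restart moves, obtaining $Y_1,\ldots,Y_N$, and report $\hat\mu=N^{-1}\sum_i\rho(Y_i)$. If $N<1$, report 0. The procedure uses at most $n$ proposals and does not need to know $D$.

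**Theorem 1.** There is an absolute constant $c_1$ such that, for $n\ge2C\tau$, this algorithm has error at most
$$c_1\Big\{\sqrt{C\tau/n}+\frac{\Delta}{\log(n/C\tau)}\Big\}$$
on $\mathcal P(C,\tau,D)$.

### 4.2 States With Little Dissipation

Define
$$G_L=\Big\{x:\ P_x\Big(\max_{t<m}|S_t|>L\Big)\le1/10\Big\},\qquad L_0=2+200mD.$$

**Lemma 4.** For $L\ge L_0$:

(i) $\pi(G_L^c)\le900\Delta/L\le1/2$.

(ii) $P_g(X_t\notin G_L\text{ for some }t<m)\le120mD/L$.

(iii) If $x\in G_L$ and $\pi(A)\ge1/2$, then $K(x,A)\ge e^{-2L}/640$.

*Proof.* (i) Split the run at time $5\tau$ and compare its second part with a stationary run. By (3),
$$P_x\Big(\max_{t<m}|S_t|>L\Big)\le P_x\Big(\max_{t\le5\tau}|S_t|>L/2\Big)+\frac1{32}+\frac{6mD}{L}.$$
The last term is at most $.03$. Hence the first term on the right exceeds $1/30$ when $x\notin G_L$. Markov's inequality and (3) give $g(G_L^c)\le900\tau D/L$. Now use $\pi\le Cg$.

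(ii) Once the run leaves $G_L$, the process $S$ changes by more than $L$ within $m$ further steps with probability at least $1/10$. This forces $\max_{t\le2m}|S_t|>L/2$, which has probability at most $12mD/L$.

(iii) Condition on $I$. By Lemma 2 and the definition of $G_L$, the following hold together with probability at least $1-\frac1{10}-\frac2{10}-\frac15=\frac12$:

- the sum of $u1_A$ along the longer run is at least $m/16$;
- $|S_t|\le L$ along both runs;
- the sum of $u$ over all $m$ states is at most $20m$.

By (1), the selected state then lies in $A$ with probability at least $e^{-2L}/320$. The factor $u(x)$ cancels, which is why the height of a barrier does not enter. ∎

**Lemma 5.** Let $L\ge L_0$ and $\Gamma=e^{2L_0}+e^{2L}\pi(G_{L_0}^c)$. Suppose that $|f|\le1$, $\pi(f)=0$, and $f=0$ outside $G_L$. For a stationary $K$-chain,
$$E\Big\{\frac1N\sum_{i=1}^Nf(Y_i)\Big\}^2\le\frac{2560\,\Gamma}{N}.$$

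*Proof.* Let $h=e^{2L_0}$ on $G_{L_0}$ and $h=e^{2L}$ on $G_L\setminus G_{L_0}$. Take $\phi\in L^2(\pi)$ with median $b$. Apply Lemma 4(iii) to whichever of $\{\phi\le b\}$ and $\{\phi\ge b\}$ lies on the other side of $b$ from $\phi(x)$. This gives
$$\int K(x,dy)\{\phi(x)-\phi(y)\}^2\ge\frac{\{\phi(x)-b\}^2}{640\,h(x)},\qquad x\in G_L.$$
By the Cauchy–Schwarz inequality, with inner products in $L^2(\pi)$,
$$\langle f,\phi\rangle^2=\langle f,\phi-b\rangle^2\le\int_{G_L}h\,d\pi\int_{G_L}\frac{(\phi-b)^2}{h}\,d\pi\le1280\,\Gamma\,\langle\phi,(1-K)\phi\rangle.$$
Choose $\phi=(1+\delta-K)^{-1}f$, for which $\langle\phi,(1-K)\phi\rangle\le\langle f,\phi\rangle$, and let $\delta\downarrow0$. The spectral measure $\nu_f$ of $f$ then satisfies $\int(1-\lambda)^{-1}\nu_f(d\lambda)\le1280\Gamma$. The result follows because $N^{-1}\sum_{i,j\le N}\lambda^{|i-j|}\le2/(1-\lambda)$ on $[-1,1)$. ∎

### 4.3 Proof of Theorem 1

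Put $L=(\log N)/8$. If $N<1$ or $L<60L_0$, then either $n/(C\tau)$ is bounded or $\log(n/C\tau)$ is at most a constant times $\Delta$. The asserted bound then exceeds 1 for large $c_1$. So assume that $L\ge60L_0$, and write $G=G_L$.

At a cost of $1/32$ in probability, suppose that the first restart move begins from $g$. Call this move *good* if:

- $|S_t|\le L_0$ along both runs;
- the sum of $u$ along the longer run is at least $m/16$;
- both runs stay in $G$.

By (3), Lemma 2, and Lemma 4(ii), these conditions fail with probabilities at most $.03$, $.1$, and $.02$. In a good move, a position occupied by $y$ is selected with probability at most $16e^{2L_0}u(y)/m$. Each of the $m$ positions has marginal law $g$. Therefore the measure $P(Y_1\in\cdot,\ \text{good})$ has a density $\psi$ with respect to $\pi$ that satisfies
$$0\le\psi\le B\,1_G,\qquad B=16e^{2L_0}.$$

Let $\mu_G=E_\pi(\rho\mid G)$ and $f=(\rho-\mu_G)1_G$. Then
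$$|\hat\mu-\mu|\le\Big|\frac1N\sum_if(Y_i)\Big|+\frac1N\sum_i1_{G^c}(Y_i)+\pi(G^c).\tag{4}$$
Put $v=(2560\Gamma/N)^{1/2}$. By Lemma 5, the expectation of the first term on the good event is at most $Bv$.

By reversibility, the corresponding expectation of the second term is $\langle\bar K\psi,1_{G^c}\rangle$, where $\bar K=N^{-1}\sum_{i<N}K^i$. Write $\psi=a1_G+\psi_1$, with $a=E_\pi(\psi\mid G)\le2$. The first part contributes at most $2\pi(G^c)$. The function $\psi_1/B$ satisfies the conditions of Lemma 5. Since $\bar K\psi_1(Y_1)$ is the conditional expectation of $N^{-1}\sum_i\psi_1(Y_i)$ given $Y_1$, we have $\|\bar K\psi_1\|_2\le Bv$. Thus
$$E(|\hat\mu-\mu|;\ \text{good})\le3\pi(G^c)+2Bv.\tag{5}$$

By Lemma 4(i), $\pi(G^c)\le7200\Delta/\log N$ and $\Gamma\le e^{2L_0}+N^{1/4}\min(1,450\Delta)$. If $\Delta\le1$, then $L_0$ is bounded, and
$$Bv=O\{N^{-1/2}(1+N^{1/8}\Delta^{1/2})\}=O(N^{-1/2}+\Delta N^{-1/4}).$$
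If $\Delta>1$, then $B\le16e^L$ and $\Gamma\le2e^{2L}$, so $Bv=O(N^{-1/4})$. In both cases (5) is $O(N^{-1/2}+\Delta/\log N)$, with an absolute constant.

By Markov's inequality, $|\hat\mu-\mu|$ exceeds 20 times the right side of (5) with probability at most $1/32+.15+.05<1/4$. Since $N$ is of order $n/(C\tau)$, the theorem follows. ∎

*Remark 1.* If $G_L=\mathcal X$ for some $L\ge L_0$, as happens when the dissipation of each step is bounded, the proof of Lemma 5 shows that $K$ has spectral gap at least $e^{-2L}/1280$. The logarithmic term in Theorem 1 accounts for occasional steps with large dissipation.

## 5. A LOWER BOUND FOR ALL LOCAL ALGORITHMS

**Theorem 2.** There is an absolute constant $c_2>0$ such that, for $C\ge2$, $\tau\ge4$, and $n\ge2C\tau$,
$$\epsilon_{\rm loc}(n)\ge c_2\min\Big\{1,\ \sqrt{C\tau/n}+\frac{\Delta}{\log(n/\tau)}\Big\}.$$
The bound holds even when the problems are restricted to the basic case on finite spaces.

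*Proof.* It suffices to give one pair of problems for each term. In both pairs, the chain holds with probability $1-\lambda$, where $\lambda=4/\tau$, and otherwise follows a matrix $T_0$. The algorithm starts at a state $o$. The integer $M$ is taken very large.

*The logarithmic term.* Assume that $D>0$, and put
$$\eta=\frac{\tau}{100n},\qquad p=\min\Big\{\frac1{2C},\ \frac{\tau D}{200\log(n/\tau)}\Big\},\qquad\kappa=\frac{Cp}{32}.$$
The states are $o$ and $a_i,b_i,c_i$ for $i=1,\ldots,M$, with $M$ even. Divide the indices into pairs $\{i,i'\}$. Each $b_i$ and $c_i$ has a *partner*. In problem 0 the partnerships are $\{b_i,b_{i'}\}$ and $\{c_i,c_{i'}\}$. In problem 1 they are $\{b_i,c_{i'}\}$. The off-diagonal entries of $T_0$ are as follows.

| From | Common moves | Rare moves |
|---|---|---|
| $o$ | each $a_i$, with probability $p/M$ | each $b_i$ and $c_i$, with $p\eta/M$ |
| $a_i$ | $o$, with $1/2$; $b_i$, with $1/4$ | $c_i$, with $\eta$ |
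| $b_i$ or $c_i$ | $o$, with $1/2$; its partner, with $1/4$ | $a_i$, with $\eta$ |

The unnormalized target is 1 at $o$ and $\kappa/M$ at each $a_i$ and $b_i$. At each $c_i$ it is $\eta\kappa/M$ in problem 0 and $\kappa/M$ in problem 1. Let $\rho=1_{\{x\ne o\}}$. Because $\kappa\le1/64$,
$$\mu_1-\mu_0=\frac{(1-\eta)\kappa}{(1+3\kappa)\{1+(2+\eta)\kappa\}}\ge\frac\kappa2.$$

We check that both problems lie in the class. Since $T(x,o)\ge2/\tau$ for all $x$, we have $d(\tau)\le e^{-2}$. Balance at $o$ gives $g(o)\ge1/2$ and $1-g(o)\le3p$. The inequality $g(y)\ge g(x)T_0(x,y)$ gives
$$g(a_i)\ge\frac p{2M},\qquad g(b_i)\ge\frac p{8M},\qquad g(c_i)\ge\frac{p\eta}{2M},$$
and $g(c_i)\ge p/(32M)$ in problem 1. Hence $\pi\le Cg$.

By symmetry among the indices, each state other than $o$ has stationary probability at most $3p/M$. Every nonzero off-diagonal flux $g(x)T_0(x,y)$ therefore lies between $p\eta^2/(2M)$ and $3p/M$. These fluxes sum to at most $5p$. Since $n/\tau\ge4$,
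$$E_g\sigma_1\le5\lambda p\log(6/\eta^2)\le\frac{200\,p\log(n/\tau)}{\tau}\le D.$$

Now run the algorithm on both problems with the same random choices. A rare move occurs with probability at most $2n\lambda\eta=.08$. Both indices of some pair are drawn from $o$ with probability at most $n^2/M$.

Outside these events, the algorithm sees only $o$ and, for indices $i$ drawn from $o$, the states $a_i$, $b_i$, and the partner of $b_i$. Identify $b_{i'}$ in problem 0 with $c_{i'}$ in problem 1. This preserves $\rho$, the unnormalized target, and all transition probabilities among the states seen, because $a_{i'}$ is not among them. The observations therefore coincide. The error is at least $\kappa/4$, which has order $\min\{1,\Delta/\log(n/\tau)\}$.

*The square-root term.* Take states $o,1,\ldots,M$, with $g(o)=1-1/C$, $g(i)=1/(CM)$, and $T_0(x,\cdot)=g$. Let $\pi(o)=1/2$ and $\pi(i)=1/(2M)$. The chain is reversible, and the assumptions hold.

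Choose a rational $\delta$ between $\frac1{40}\sqrt{C\tau/n}$ and $\frac1{20}\sqrt{C\tau/n}$, and choose $M$ so that $M(1\pm\delta)/2$ are integers. In the two problems, $\rho$ is the indicator of a subset of $\{1,\ldots,M\}$ of size $M(1\pm\delta)/2$. The values of $\mu$ differ by $\delta/2$.

Apart from repeated draws, which have probability at most $n^2/M$, each proposal reveals a fresh Bernoulli variable with probability $\lambda/C$ and is otherwise uninformative. The Kullback–Leibler divergence between these idealized experiments is at most $3n\lambda\delta^2/C\le.03$. By Pinsker's inequality their distance is below $1/4$. Thus the error is at least $\delta/4$. ∎

When $n\ge C^2\tau$, the logarithms in Theorems 1 and 2 are within a factor of 2 of each other.

**Corollary 1.** For $C\ge2$, $\tau\ge4$, $D\ge0$, and $n\ge C^2\tau$,
$$\epsilon_{\rm loc}(n)\asymp\min\Big\{1,\ \sqrt{C\tau/n}+\frac{C\tau D}{\log(n/\tau)}\Big\},$$
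with absolute constants.

For fixed $C$, $\tau$, and $D>0$ in this range, the number of steps needed for a small error $\epsilon$ is therefore $\exp\{\Theta(\Delta/\epsilon)\}$. For $D=0$ it is of order $C\tau/\epsilon^2$.

## 6. SCHEMES WITH A SINGLE WALKER

The restart move begins two runs at one state, so the unknown factor $u(X_0)$ in (1) cancels. A single walker must deal with this factor in some other way. Whether it can depends on the amount of dissipation.

### 6.1 Case A: Small Dissipation

The Q-type move keeps the weight above a floor. We use a ceiling instead. Fix $\alpha\in(0,1)$, and put
$$\theta=1-\alpha,\qquad\ell=m\lceil\log n\rceil,\qquad k=\tau\lceil2\log\log n\rceil,\qquad B=n^{1/4}.$$
Divide one free run into stretches of $\ell+k$ steps, each preceded by a gap of $\ell$ steps. In each stretch:

- Start with $W=1$, and update $W\leftarrow\min\{1,e^{\theta/m}WR\}$ for $\ell$ steps.
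- Update $W\leftarrow WR$ for the remaining $k$ steps.
- Give the final state the weight $\min(W,B)$.

The estimate is the weighted average of $\rho$ over the final states.

**Theorem 3.** If $\Delta\le(1-\alpha)/5000$, then for all sufficiently large $n$ this scheme has error at most $A(\log n)^{-\alpha}$ on $\mathcal P(C,\tau,D)$. The constant $A$ and the threshold for $n$ depend only on $C$, $\tau$, and $\alpha$.

*Proof.* All implied constants depend only on $C$, $\tau$, and $\alpha$. Consider first a stationary stretch $X_{-\ell},\ldots,X_k$, and write $S_{(a,b]}=\sum_{a<t\le b}\sigma_t$. By (1), the final weight before truncation is
$$V=U\,u(X_k)e^{-S_{(0,k]}},\qquad U=\min_{0\le s\le\ell}\frac{\exp\{\theta s/m-S_{(-s,0]}\}}{u(X_{-s})}.$$

The set $\mathcal H=\{u\ge1/2\}$ has $\pi(\mathcal H)\ge1/2$. By Lemma 2 and the Markov property, its hitting time $\zeta$ satisfies
$$P_x(\zeta\ge jm)\le10^{-j},\qquad E_xe^{2\zeta/m}\le30\quad\text{for all }x.\tag{6}$$
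Let $\Omega$ be the event that $X_{-s}\in\mathcal H$ for some $0\le s\le\ell$, and let $s^*$ be the smallest such $s$. Then $P(\Omega^c)\le n^{-2}$. On $\Omega$ we have $U\le2\exp\{\theta s^*/m-S_{(-s^*,0]}\}$. Apply (2) for each value of $s^*$. For every $\phi\ge0$, this gives
$$E\{U\phi(X_0);\Omega\}\le2E_g\{\phi(X_0)e^{\theta\zeta/m}\}\le60\,g(\phi).\tag{7}$$

*Bias before truncation.* For $|f|\le1$, put $\phi_f(x)=E_x\{e^{-S_k}(uf)(X_k)\}-\pi(f)$. By (2),
$$g(|\phi_f|)=\sup_{|\chi|\le1}E_g\big[(uf)(X_0)\{\chi(X_k)-g(\chi)\}\big]\le2d(k).$$
With $\beta=E(U;\Omega)$, the Markov property and (7) give
$$|E\{Vf(X_k);\Omega\}-\beta\pi(f)|\le120\,d(k)=O(1/\log n).\tag{8}$$

*Effect of truncation.* On $\Omega$ we have $V\le2C\exp\{\theta s^*/m-S_{(-s^*,k]}\}$. Another application of (2) gives
$$E(V;\,V>B,\,\Omega)\le2C\,E_g\big\{e^{\theta\zeta'/m};\ 2Ce^{\theta\zeta'/m+S_{k+\zeta'}}>B\big\},$$
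where $k+\zeta'$ is the first visit to $\mathcal H$ at or after time $k$.

Put $j=\lceil\log\log n\rceil$. The event on the right implies that either $\zeta'\ge jm$ or $\max_{t\le k+jm}S_t>\log(B/2C)-j$. By (6) and (3), its probability is $O(\log\log n/\log n)$. Hölder's inequality with exponent $2/\theta$, together with (6), now yields
$$E(V;\,V>B,\,\Omega)=O\big\{(\log\log n/\log n)^{1-\theta/2}\big\}=O\{(\log n)^{-\alpha}\}.$$
The event $\Omega^c$ contributes at most $Bn^{-2}$ to the mean truncated weight. Combining these bounds with (8), we obtain
$$E\{\min(V,B)f(X_k)\}=\beta\pi(f)+O\{(\log n)^{-\alpha}\}.\tag{9}$$

*The normalizer.* Extend the stationary run to all negative times, and put $\xi_t=\sigma_t-\theta/m$. The hypothesis on $\Delta$ gives $E\xi_0\le-\theta/(2m)$. Let $\Lambda$ be the event that $\xi_0+\cdots+\xi_{-s}\le0$ for all $s\ge0$. The maximal ergodic theorem (Garsia 1965) states that $E(\xi_0;\Lambda^c)\ge0$.

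Since $Ee^{-\sigma_0}=1$, we have $P(\sigma_0<-y)\le e^{-y}$, and hence the negative part of $\xi_0$ has $L^2$ norm at most 2. Therefore
$$\frac{\theta}{2m}\le-E(\xi_0;\Lambda)\le2P(\Lambda)^{1/2}.$$
On $\Lambda$ we have $U\ge1/C$. Thus $\beta\ge\{(\theta/4m)^2-n^{-2}\}/C$, which is bounded away from 0 for large $n$.

*Averaging.* The number $J$ of stretches is of order $n/\log n$. Because of the gaps, they can be coupled with independent stationary stretches, with failure probability at most $Jd(\ell)=o(1)$. By Chebyshev's inequality, with probability at least $.9$ the averages in the numerator and denominator of the estimate are within $O(B/\sqrt J)$ of their means. Apply (9) with $f=\rho$ and $f=1$. ∎

### 6.2 Case B: Large Dissipation

**Theorem 4.** There is an absolute constant $c_3$ such that, if $C\ge12$, $\tau\ge c_3$, and $\tau D\ge c_3$, then
$$\epsilon_{\rm one}(n)\ge1/3\qquad\text{for every }n.$$
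The bound holds even when the problems are restricted to the basic case on countable spaces.

The proof has two parts. We first build a chain whose free run reveals nothing about the answer. We then modify it so that rejecting proposals is of no use.

The states of the first chain are $x=(z,s,i)$, with a level $z\in\{0,1,\ldots\}$, a sign $s\in\{+,-\}$, and a counter $i\in\mathbb Z_3$. Put $g_z=2^{-z-2}$, $v_+=1$, and $v_-=1/9$.

**Lemma 6.** For every sufficiently small $\varepsilon>0$, there is a transition matrix $P$ with symmetric support and stationary law $\bar g(x)=g_z/3$ that has the following properties for the target proportional to $\bar g(x)\varepsilon^zv_s$.

(i) Every Metropolis ratio equals $\varepsilon^2$ or $\varepsilon^{-2}$.

(ii) In a stationary free run, the signs are fair coin tosses, independent of one another and of the entire sequence of ratios.

(iii) $P^3(x,x_0)$ and $P^4(x,x_0)$ are bounded away from 0 uniformly in $x$, where $x_0=(0,+,0)$.

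Note that this target gives the sign $+$ probability $9/10$.

*Proof.* Call a step *losing* if its ratio is to be $\varepsilon^2$, and *gaining* if it is to be $\varepsilon^{-2}$. Losing steps increase the counter by 1 and gaining steps decrease it by 1. An ordered pair of states therefore admits at most one kind of step.

We prescribe the stationary flux of each step on the pairs $(z,s)$, and divide it equally among the three counter values. For all signs $s',s$, there are three families of steps.

| Step | Kind | Flux | Factor for the reverse step |
|---|---|---|---|
| $(z+3,s')\to(z,s)$, $z\ge0$ | gaining | $g_z\,a(z,s',s)$ | $\varepsilon v_{s'}/v_s$ |
| $(z-1,s')\to(z,s)$, $z\ge1$ | losing | $g_z\,b(z,s',s)$ | $\varepsilon v_{s'}/v_s$ |
| $(z,s')\to(0,s)$, $z\ge0$ | losing | $g_z\,c(z,s')$ | $\varepsilon^{z+2}v_{s'}/v_s$ |

Each listed step has a reverse step of the opposite kind, whose flux is the listed flux times the factor in the last column. Fluxes between the same ordered pair of states are added. If $\bar g$ is stationary, these factors give exactly the ratios in (i).

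Let $q=1/32$. We choose $a,b,c$ to satisfy the following conditions for all $z,s,s'$.

1. The gaining flux into $(z,s)$ from states of sign $s'$ is $qg_z/2$.
2. The losing flux into $(z,s)$ from states of sign $s'$ is $(1-q)g_z/2$.
3. The total flux out of $(z,s')$ is $g_z$.

Omit condition 2 at $z=0$ for the moment. After division by $g_z$, the conditions read
$$a(z,s',s)=q/2+O(\varepsilon),\qquad b(z,s',s)=(1-q)/2+O(\varepsilon),$$
$$2c(z,s')+8\cdot1_{\{z\ge3\}}\sum_sa(z-3,s',s)+\frac12\sum_sb(z+1,s',s)=1+O(\varepsilon).$$
Each $O(\varepsilon)$ is the contribution of the reverse steps. It is linear in $(a,b,c)$ and is bounded, uniformly in $z$, by a constant times $\varepsilon$ times the supremum norm of $(a,b,c)$.

At $\varepsilon=0$ the system is triangular with bounded inverse, and its solution has $a=q/2$, $b=(1-q)/2$, and $c\ge17/128$. By the Neumann series, for small $\varepsilon$ there is a bounded solution with $a,b>0$ and $c\ge1/8$.

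The omitted equations now hold automatically. By condition 3, the total flux out of sign $s'$ is $1/2$. This is also the sum over $z$ and $s$ of the values prescribed in conditions 1 and 2. Only the two equations with $z=0$ in condition 2 could fail. Their left sides both equal $\sum_zg_zc(z,s')$, and their right sides are equal, so both hold.

Thus the flux into and out of each state equals its $\bar g$-probability. Dividing fluxes by $\bar g$ defines $P$, with $\bar g$ stationary.

Conditions 1 and 2 say that, whatever the present state, the kind of the last step and the previous sign are independent, with probabilities $(q,1-q)$ and $(1/2,1/2)$. The final sign of a stationary run is uniform. Reading the run backward and using the Markov property proves (ii).

Finally, every state moves to level 0 and sign $+$ with probability at least $1/8$. While remaining there, the chain changes the counter by $+1$ or by $-1$, each with probability at least $\varepsilon^2/8$. Two such steps can produce any counter value, and so can three. This proves (iii). ∎

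*Proof of Theorem 4.* Fix $\varepsilon\le1/100$ as in Lemma 6, and let $H=9n$. Define a chain on pairs $(x,h)$, with $h\in\{0,\ldots,H\}$, as follows. In each move $h'$ is uniform on $\{1,\ldots,H\}$ and independent of everything else.

- From $(x,0)$, it *dives* to $(x,h')$.
- From $(x,h)$ with $h\ge1$, it *surfaces* to $(x,0)$ with probability $1/2$. Otherwise it *travels* to $(y,h')$, where $y\sim P(x,\cdot)$.

Its stationary law is $g(x,0)=\bar g(x)/3$ and $g(x,h)=2\bar g(x)/(3H)$ for $h\ge1$. Take
$$\pi(x,h)\propto g(x,h)\,\varepsilon^{z+h}v_s.$$
The Metropolis ratios are $\varepsilon^{h'}$ for diving, $\varepsilon^{-h}$ for surfacing, and $\varepsilon^{h'\pm2-h}$ for traveling. In the last expression the sign depends on the kind of the $P$-step.

The two problems differ only in the integrand, $\rho_\pm=1_{\{h=0,\ s=\pm\}}$. Since $\pi(h=0)\ge.9$, the two values of $\mu$ differ by $.8\,\pi(h=0)>2/3$.

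We check the parameters. The states with $z=h=0$ and $s=+$ have $g$-probability $1/12$, so $u\le12$. Diving and surfacing have no dissipation. Traveling has the dissipation of $P$, whose mean is finite because $\bar g$ has geometric tails. By Lemma 6(iii), the chain is at $(x_0,0)$ after five steps with probability bounded below, uniformly in the starting state and in $H$.

Now let the chain hold with probability $1-\tau_1/\tau$, where $\tau_1$ is a sufficiently large absolute constant. Then $d(\tau)\le1/4$, and the dissipation rate is at most an absolute constant divided by $\tau$. Both problems therefore lie in the class if $c_3$ is large enough.

Start the scheme from $g$. In a travel proposal, put $J=h'\pm2$. Given $y$, the variable $J$ is uniform on a shift of $\{1,\ldots,H\}$ by $\pm2$. Consider a modified experiment in which $J$ is uniform on $\{1,\ldots,H\}$ and independent of $y$. There we set $h'=J\mp2$, and halt if an accepted $h'$ is out of range. The modified and original experiments can be coupled with failure probability at most $2n/H$.

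In the modified experiment, a travel proposal shows the scheme the ratio $\varepsilon^{J-h}$ and the value $\rho=0$. Neither depends on $y$. The decision to accept is therefore conditionally independent of $y$, and a rejected $y$ is never observed. Hence the accepted $x$-coordinates may be taken from a stationary $P$-run generated in advance.

All observations are then a fixed function of the signs and ratios of that run and of independent random numbers. Replacing $\rho_+$ by $\rho_-$ amounts to flipping all the signs. By Lemma 6(ii), this leaves the law of the observations unchanged.

The original experiments are thus at distance at most $4n/H<1/2$. Their answers differ by more than $2/3$, and the theorem follows. ∎

*Remark 2.* LLW also suggest stratifying by the value of the target density. This does not avoid Theorem 4 on general state spaces. Replace each state by an interval whose length is its $\pi$-probability, and let each move land uniformly in the appropriate interval. The ratios and the parameters are unchanged, and the target density is constant.

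*Remark 3.* The case for stratified truncation in Section 6 of LLW rests on the tail of a reflected log-weight being proportional to $u$ at the current state. In Lemma 6, every process computed from the ratios is independent of the signs, although $u$ differs by a factor of 9 between the signs. So that property does not extend from finite spaces to all uniformly ergodic chains, even when the ratios and $u$ are bounded.

## 7. DISCUSSION

Weights can make the cost of Monte Carlo estimation independent of barrier heights. What remains is a cost exponential in the dissipation per effective sample. When only the mean dissipation is bounded, this produces a logarithmic rate that no local algorithm improves in the worst case.

The stronger hope, that the weights of one walker can always be repaired afterward, holds uniformly over our class when the dissipation is small and fails when it is large. For fixed $C\ge12$ and large $\tau$, Theorems 3 and 4 place the transition between two positive values of $\tau D$ that do not depend on $\tau$. Storing a state and restarting from it restores uniform consistency for every finite $D$.

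These are minimax statements. The hard problems depend on $n$, so they do not conflict with convergence on a fixed finite problem. Theorem 4 also uses the restriction on what a single walker observes, whereas Theorem 2 allows access to the target and the transition probabilities at visited states. Neither covers methods that exploit further structure, such as coordinates or gradients. Our algorithms need upper bounds on $C$ and $\tau$, and the constants in the proofs are much too large to guide tuning.

Two questions remain. One is the exact location of the transition for a single walker. The other is whether, below it, a single walker can attain the full rate of Corollary 1.
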